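# A short convergence proof for a hybrid semismooth quasi-Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract** Mannel and Rund proposed a method for nonsmooth optimal control that linearizes a proximal map as in semismooth Newton methods and approximates the Hessian of the smooth term by Broyden-like updates. We give a short, self-contained proof of their convergence theorem under its original hypotheses: a locally Hölder continuous Hessian, a semismooth proximal map with locally bounded generalized differentials, and uniformly invertible linearizations near the solution. If the initial point and the initial Hessian approximation are sufficiently accurate, then the method stops at the solution or converges q-linearly at a prescribed rate. The convergence is q-superlinear if, moreover, the initial Hessian error is compact and the update parameters stay in a compact subset of $(0,2)$.

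Both rates come from one estimate for a single step. The Dennis–Moré condition is obtained by applying a fixed compact operator to a weak null sequence, so neither collective compactness nor a separate theorem on weak superlinear convergence is needed.

**Keywords** Semismooth Newton methods · Broyden-like methods · superlinear convergence · compact operators · nonsmooth optimal control

**Mathematics Subject Classification (2020)** 49M15 · 65J15 · 90C48 · 90C53

## 1 Introduction

This note concerns the hybrid semismooth quasi-Newton method of Mannel and Rund [9] for the problem

$$\min_{u\in U}\ \hat f(u)+\frac{\gamma}{2}\|u\|_U^2+\varphi(u),\tag{P}$$

in which $U$ is a Hilbert space, $\gamma$ is positive, $\hat f$ is smooth, and $\varphi$ is convex. In sparse optimal control, for instance, $\hat f$ is a tracking functional that involves the solution of a PDE, while $\varphi$ combines an $L^1$-norm with box constraints.

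The method solves the optimality condition $\nabla\hat f(\operatorname{Prox}_{\varphi/\gamma}(q))+\gamma q=0$ in a Banach space $Q\hookrightarrow U$. It takes semismooth Newton steps with a Broyden-like approximation $B_k$ in place of the Hessian of $\hat f$. The main convergence theorem [9, Theorem 1] holds under the smoothness, semismoothness and invertibility conditions recalled in Assumption 1 below. It asserts q-linear convergence for sufficiently accurate initial data. It asserts q-superlinear convergence if, in addition, $B_0-\nabla^2\hat f(\bar u)$ is compact at the local solution $\bar u$ and the update parameters stay away from $0$ and $2$. In [9] this is deduced from two theorems of the companion paper [10]. We prove it directly, with the same hypotheses and conclusions.

The difficult part is the superlinear rate. The errors $E_k:=B_k-\nabla^2\hat f(\bar u)$ obey a recursion

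$$E_{k+1}=E_kT_k+R_k,$$

where $T_k$ is a relaxed orthogonal projection along the normalized control step $d^k$ and the perturbations $R_k$ are summable. One has to establish the Dennis–Moré condition $E_kd^k\to0$, cf. [3]. For compact $E_0$, the shortest earlier argument known to us is that of Kelley and Sachs [7] for smooth equations; see also [6]. It combines weak convergence of $E_kd^k$, which requires estimates for the perturbed recursion and goes back to Sachs [15], with collective compactness of the whole family $\{E_k\}$.

We avoid both ingredients by fixing an index $m$ and dropping all later perturbations. This changes $E_kd^k$ by at most $\sum_{j\ge m}\|R_j\|$ and leaves

$$E_m\,(T_m\cdots T_{k-1}d^k).$$

The vectors in parentheses tend weakly to zero by the Pythagorean theorem, and the single operator $E_m$ is compact. The Dennis–Moré condition follows on letting first $k$ and then $m$ tend to infinity (Lemma 3).

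The nonsmoothness is handled by one inequality (Lemma 2), in which $E_k$ acts on the actual control error rather than on its linearization. This inequality yields the linear rate and also converts the Dennis–Moré condition into the superlinear rate. No chain rule for semismooth maps and no nonsmooth Dennis–Moré theorem is required.

Several of the ideas we use are classical. The induction for the linear rate is the bounded deterioration argument of Broyden, Dennis and Moré [2]. The splitting of the current error into the next error and the step is familiar from the theory initiated in [3]. For $m=0$ and unrelaxed projections, the vectors $T_m\cdots T_{k-1}d^k$ form the auxiliary sequence of Kwapień and Mycielski [8] for the Kaczmarz algorithm, and their weak convergence reflects the known Bessel property of that sequence, cf. [16]. Our contribution is the reduction of the theorem to these elementary facts.

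Superlinear convergence of Broyden-like methods for smooth equations with compact initial error is due to Griewank [4], and relaxed Broyden updates were studied in [11]. Generalized equations are treated in [1]. Quasi-Newton methods for normal maps in finite dimensions appear in [5, 12]. Our account of the proofs in [4, 6, 7, 15] is from memory, and we have not had access to the full text of [10]. The comparison above therefore concerns the established scheme of proof and not individual lemmas of those papers.

Section 2 collects notation and standard tools. Section 3 contains the setting, the algorithm and the complete proof, and Section 4 concludes.

## 2 Preliminaries

We work over the real numbers. For Banach spaces $X,Y$, the space of bounded linear operators is $\mathcal L(X,Y)$, and a norm without subscript is an operator norm. The open ball of radius $\delta$ about $x$ is $\mathbb B_\delta(x)$, and $X\hookrightarrow Y$ stands for a continuous embedding.

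A sequence $(x^k)$ converges to $\bar x$ *q-linearly with rate* $\beta\in(0,1)$ if $\|x^{k+1}-\bar x\|_X\le\beta\|x^k-\bar x\|_X$ for all $k$. It converges *q-superlinearly* if $\|x^{k+1}-\bar x\|_X=o(\|x^k-\bar x\|_X)$. The corresponding *r-rates* mean that the errors are dominated by a real null sequence with the respective q-rate.

**Definition 1** For a proper, convex, lower semicontinuous function $\varphi$ on a Hilbert space $U$ and for $\gamma>0$, put $\varphi_\gamma:=\varphi/\gamma$. The *proximal map* $\operatorname{Prox}_{\varphi_\gamma}$ sends $q\in U$ to the unique minimizer of $u\mapsto\frac12\|u-q\|_U^2+\varphi_\gamma(u)$.

**Definition 2** Suppose that $G:X\to Y$ is continuous near $\bar x$ and that $\partial G:X\rightrightarrows\mathcal L(X,Y)$ has nonempty values. Then $G$ is *semismooth at $\bar x$ with respect to $\partial G$* if

$$\sup_{M\in\partial G(\bar x+h)}\|G(\bar x+h)-G(\bar x)-Mh\|_Y=o(\|h\|_X)\qquad\text{as }h\to0.$$

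We use three textbook facts.

- *Neumann series.* If $S,S'\in\mathcal L(X,X)$, $S$ is invertible, $\|S^{-1}\|\le c$, and $\|S'-S\|\le\frac1{2c}$, then $S'$ has an inverse of norm at most $2c$.
- *Mean value inequality.* If $F:X\to Y$ is differentiable, $A\in\mathcal L(X,Y)$, and $\|F'(w)-A\|\le c$ for all $w$ on the segment from $u$ to $v$, then $\|F(v)-F(u)-A(v-u)\|_Y\le c\|v-u\|_X$.
- *Compact operators* map weak null sequences to norm null sequences.

Finally, let $\sigma\in[0,2]$ and let $d\in U$ be a unit vector or zero. The operator $T:=I-\sigma d\,(d,\cdot)_U$ is self-adjoint, and expanding the square gives

$$\|Tx\|_U^2=\|x\|_U^2-\sigma(2-\sigma)(d,x)_U^2\qquad\text{for all }x\in U.\tag{1}$$

In particular, $\|T\|\le1$.

## 3 Problem setting, algorithm, and convergence proof

We recall the hypotheses and the method, prove two independent lemmas, and combine them to obtain the theorem.

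### 3.1 Problem setting and algorithm

The following conditions are those of [9, Assumption 1], with a common radius in 6) and 7).

**Assumption 1**

1) *The space $U$ is a Hilbert space, and $\gamma>0$.*
2) *The point $\bar u\in U$ is a local minimizer of (P); in particular, $\varphi(\bar u)<\infty$.*
3) *$\varphi:U\to\mathbb R\cup\{+\infty\}$ is a proper, lower semicontinuous convex function.*
4) *$\hat f:U\to\mathbb R$ is of class $C^1$.*
5) *The gradient $\nabla\hat f$ takes values in a Banach space $Q\hookrightarrow U$. As a map from $U$ to $Q$ it is differentiable, and $\nabla^2\hat f:U\to\mathcal L(U,Q)$ is locally Hölder continuous.*
6) *The map $\operatorname{Prox}_{\varphi_\gamma}:Q\to U$ is semismooth at $\bar q:=-\frac1\gamma\nabla\hat f(\bar u)$ with respect to some $\partial\operatorname{Prox}_{\varphi_\gamma}$. For certain $\delta_0,C_M>0$ one has $\|M\|_{\mathcal L(Q,U)}\le C_M$ whenever $\|q-\bar q\|_Q<\delta_0$ and $M\in\partial\operatorname{Prox}_{\varphi_\gamma}(q)$.*
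7) *For all these $M$, the operators $\nabla^2\hat f(\bar u)M+\gamma I\in\mathcal L(Q,Q)$ are invertible, and the norms of their inverses are bounded by a constant $C_{\bar M^{-1}}>0$.*

From now on we abbreviate

$$F:=\nabla\hat f:U\to Q,\qquad G:=\operatorname{Prox}_{\varphi_\gamma}:Q\to U,\qquad A:=\nabla^2\hat f(\bar u),$$

and balls about $\bar q$ are taken in $Q$. The method seeks a root of

$$H:Q\to Q,\qquad H(q):=F(G(q))+\gamma q,$$

which is Robinson's normal map [14] in the form used by Pieper [13]. For completeness we verify the standard fact that $\bar q$ is such a root.

**Lemma 1** *Under Assumption 1 we have $G(\bar q)=\bar u$ and $H(\bar q)=0$.*

*Proof* Let $f:=\hat f+\frac\gamma2\|\cdot\|_U^2$, so that $\nabla f(\bar u)=\gamma(\bar u-\bar q)$. If $\varphi(u)<\infty$ and $t>0$ is small, then local minimality and convexity of $\varphi$ give

$$0\le f(\bar u+t(u-\bar u))-f(\bar u)+t(\varphi(u)-\varphi(\bar u)).$$

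Dividing by $\gamma t$ and letting $t\to0$ we find

$$\varphi_\gamma(\bar u)-\varphi_\gamma(u)\le(\bar u-\bar q,u-\bar u)_U\le\tfrac12\|u-\bar q\|_U^2-\tfrac12\|\bar u-\bar q\|_U^2.$$

Thus $G(\bar q)=\bar u$, and $H(\bar q)=F(\bar u)+\gamma\bar q=0$. ∎

**Algorithm 1** (Hybrid semismooth quasi-Newton method [9])

*Input:* $u^0\in U$, $B_0\in\mathcal L(U,Q)$, and $0\le\sigma_{\min}\le\sigma_{\max}\le2$.

Set $q^0:=-\frac1\gamma F(u^0)$. For $k=0,1,2,\dots$:

1. If $H(q^k)=0$, return $G(q^k)$ and stop.
2. Pick $M_k\in\partial G(q^k)$ and set
$$q^{k+1}:=q^k-(B_kM_k+\gamma I)^{-1}H(q^k),\qquad u^{k+1}:=G(q^{k+1}).$$
3. Set $s_u^k:=u^{k+1}-u^k$ and $y^k:=F(u^{k+1})-F(u^k)$, and pick $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$.
4. If $s_u^k=0$, keep $B_{k+1}:=B_k$. Otherwise set
$$B_{k+1}:=B_k+\sigma_k(y^k-B_ks_u^k)\frac{(s_u^k,\cdot)_U}{\|s_u^k\|_U^2}.$$

*Remark 1* In the manuscript of [9], the first line of Algorithm 1 has $\nabla f$ in place of $\nabla\hat f$. This is a misprint, as both the proof of Theorem 1 and Algorithm 2 of that paper use $q^0=-\frac1\gamma\nabla\hat f(u^0)$. Note also that $u^k=G(q^k)$ is guaranteed only for $k\ge1$.

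### 3.2 Two auxiliary results

The first lemma describes a single step and does not involve the update formula.

**Lemma 2** *Let Assumption 1 hold, and put $L:=C_M+1$ and $C:=2C_{\bar M^{-1}}$. There are $\delta>0$ and a function $\omega:\mathbb B_\delta(\bar q)\to[0,\infty)$, with $\omega(q)\to0=\omega(\bar q)$ as $q\to\bar q$, such that the following holds for all $q\in\mathbb B_\delta(\bar q)$, all $M\in\partial G(q)$, and all $B\in\mathcal L(U,Q)$ with $\|B-A\|<\delta$. We have*

$$\|G(q)-\bar u\|_U\le L\|q-\bar q\|_Q,\tag{2}$$

*the operator $BM+\gamma I$ is invertible, and $q^+:=q-(BM+\gamma I)^{-1}H(q)$ satisfies*

$$\|q^+-\bar q\|_Q\le C\,\|(B-A)(G(q)-\bar u)\|_Q+\omega(q)\|q-\bar q\|_Q.\tag{3}$$

*Proof* Write $e:=q-\bar q$ and $v:=G(q)-\bar u$. By Lemma 1 and semismoothness, $\|v-Me\|_U=o(\|e\|_Q)$ uniformly in $M$. This gives (2) for sufficiently small $\delta\le\delta_0$. If also $\delta C_MC\le1$, then condition 7) and the Neumann series show that $BM+\gamma I$ has an inverse of norm at most $C$.

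Since $H(q)=F(\bar u+v)-F(\bar u)+\gamma e$, we have

$$\begin{aligned}(BM+\gamma I)(q^+-\bar q)&=BMe-\big[F(\bar u+v)-F(\bar u)\big]\\&=(B-A)v+B(Me-v)-\big[F(\bar u+v)-F(\bar u)-Av\big].\end{aligned}$$

In the last line, the second term is $o(\|e\|_Q)$ uniformly in $M$ and $B$, because $\|B\|\le\|A\|+\delta$. The third term is $o(\|v\|_U)$, hence $o(\|e\|_Q)$ by (2). Applying the inverse yields (3), after decreasing $\delta$ if necessary. ∎

The second lemma concerns only the updates. It is the one place where compactness is exploited.

**Lemma 3** *Let $U$ be a Hilbert space and $Q$ a Banach space. For $k\ge0$ let $d^k\in U$ be a unit vector or zero, let $\sigma_k\in[\sigma_{\min},\sigma_{\max}]\subset(0,2)$, and put $T_k:=I-\sigma_kd^k(d^k,\cdot)_U$. If compact operators $E_k\in\mathcal L(U,Q)$ satisfy*

$$E_{k+1}=E_kT_k+R_k\qquad\text{with}\qquad\sum_{k=0}^\infty\|R_k\|<\infty,$$

*then $\|E_kd^k\|_Q\to0$.*

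*Proof* Fix $m\ge0$. Put $W_m:=I$ and $W_{k+1}:=W_kT_k$ for $k\ge m$. For any $x\in U$, the vectors $x^k:=W_k^*x$ satisfy $x^{k+1}=T_kx^k$, so summing (1) gives

$$\sum_{k\ge m}\sigma_k(2-\sigma_k)(d^k,x^k)_U^2\le\|x\|_U^2.$$

The factors $\sigma_k(2-\sigma_k)$ are bounded away from zero, hence $(W_kd^k,x)_U=(d^k,x^k)_U\to0$. Thus $W_kd^k$ tends weakly to zero, and compactness of $E_m$ implies $\|E_mW_kd^k\|_Q\to0$.

From $E_{k+1}-E_mW_{k+1}=(E_k-E_mW_k)T_k+R_k$ and $\|T_k\|\le1$ we get $\|E_k-E_mW_k\|\le\sum_{j\ge m}\|R_j\|$ for all $k\ge m$. Therefore

$$\limsup_{k\to\infty}\|E_kd^k\|_Q\le\sum_{j\ge m}\|R_j\|,$$

and the right-hand side tends to zero as $m\to\infty$. ∎

### 3.3 Convergence results

We can now prove [9, Theorem 1].

**Theorem 1** *Suppose that Assumption 1 is satisfied and fix $\beta\in(0,1)$.*

1) *There is $\varepsilon>0$ with the following property. Whenever*
$$\|u^0-\bar u\|_U<\varepsilon\qquad\text{and}\qquad\|B_0-\nabla^2\hat f(u^0)\|_{\mathcal L(U,Q)}<\varepsilon,$$
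*Algorithm 1 is well defined for all choices of $M_k$ and $\sigma_k$. It either stops with $q^k=\bar q$ or produces a sequence $(q^k)$ that converges to $\bar q$ in $Q$ q-linearly with rate $\beta$. In the latter case the convergence is q-superlinear provided that $\sigma_{\min},\sigma_{\max}\in(0,2)$ and $B_0-\nabla^2\hat f(\bar u)\in\mathcal L(U,Q)$ is compact.*
2) *When $\nabla^2\hat f(u^0)-\nabla^2\hat f(\bar u)$ is compact, one may require in 1) that $B_0-\nabla^2\hat f(u^0)$ be compact instead of $B_0-\nabla^2\hat f(\bar u)$.*

*Proof* **Setup:** Take $L,C,\delta,\omega$ from Lemma 2. Decrease $\delta$ so that

$$CL\delta\le\tfrac\beta2,\qquad\omega\le\tfrac\beta2\ \text{ on }\mathbb B_\delta(\bar q),\qquad\|F'(u)-A\|\le C_F\|u-\bar u\|_U^\eta\ \text{ on }\mathbb B_\delta(\bar u),$$

where $C_F>0$ and $\eta\in(0,1]$ come from condition 5). Write $e^k:=q^k-\bar q$ and $E_k:=B_k-A$. If $s_u^k\ne0$, put

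$$d^k:=\frac{s_u^k}{\|s_u^k\|_U},\qquad R_k:=\sigma_k\,\frac{y^k-As_u^k}{\|s_u^k\|_U}\,(d^k,\cdot)_U,$$

and otherwise put $d^k:=0$ and $R_k:=0$. With $T_k:=I-\sigma_kd^k(d^k,\cdot)_U$, the update reads

$$E_{k+1}=E_kT_k+R_k.\tag{4}$$

Let $\rho:=\max\{\|u^0-\bar u\|_U,\,L\|e^0\|_Q\}$. We have $e^0=-\frac1\gamma(F(u^0)-F(\bar u))$ and $\|E_0\|\le\varepsilon+\|F'(u^0)-A\|$. Since $F$ and $F'$ are continuous at $\bar u$, we can choose $\varepsilon$ so small that every admissible pair $(u^0,B_0)$ satisfies

$$\rho<\delta\qquad\text{and}\qquad\|E_0\|+\frac{2C_F\rho^\eta}{1-\beta^\eta}<\delta.\tag{5}$$

**Proof of the linear rate:** Suppose that iterations $0,\dots,k-1$ have been carried out and that $\|e^{j+1}\|_Q\le\beta\|e^j\|_Q$ for $j<k$. For $k=0$ this is no restriction. Then, for $0\le j\le k$,

$$\|e^j\|_Q\le\rho<\delta\qquad\text{and}\qquad\|u^j-\bar u\|_U\le\beta^j\rho.$$

The second bound holds by the definition of $\rho$ if $j=0$ and by (2) if $j\ge1$. The mean value inequality on the segment from $u^j$ to $u^{j+1}$ now gives

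$$\|R_j\|\le2C_F\rho^\eta\beta^{\eta j}\qquad\text{for }j<k.\tag{6}$$

From (4)–(6) and $\|T_j\|\le1$ we obtain $\|E_k\|\le\|E_0\|+\sum_{j<k}\|R_j\|<\delta$. Hence Lemma 2 applies to $q^k$, $B_k$ and any $M_k\in\partial G(q^k)$. The resulting point $q^+$ is well defined, and

$$\|q^+-\bar q\|_Q\le\big(CL\delta+\omega(q^k)\big)\|e^k\|_Q\le\beta\|e^k\|_Q.$$

If the algorithm stops at index $k$, then $q^+=q^k$ and this inequality forces $q^k=\bar q$. Otherwise $q^{k+1}=q^+$, which completes the induction.

**Proof of the superlinear rate:** Assume that the algorithm does not stop, so that $e^k\ne0$ for all $k$ by Lemma 1. Let $\sigma_{\min},\sigma_{\max}\in(0,2)$ and let $E_0$ be compact. Every $E_k$ is then compact, since $E_k-E_0=B_k-B_0$ has finite rank. By (4) and (6), Lemma 3 applies and gives $\|E_kd^k\|_Q\to0$.

For $k\ge1$ we have $G(q^k)-\bar u=(u^{k+1}-\bar u)-s_u^k$. Moreover, (2) yields $\|u^{k+1}-\bar u\|_U\le L\|e^{k+1}\|_Q$ and $\|s_u^k\|_U\le2L\|e^k\|_Q$. Inserting this into (3) we find

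$$\|e^{k+1}\|_Q\le CL\delta\,\|e^{k+1}\|_Q+\big(2CL\|E_kd^k\|_Q+\omega(q^k)\big)\|e^k\|_Q.$$

As $CL\delta\le\frac12$, it follows that

$$\frac{\|e^{k+1}\|_Q}{\|e^k\|_Q}\le4CL\|E_kd^k\|_Q+2\omega(q^k)\longrightarrow0.$$

**Proof of 2):** Here $E_0=[B_0-\nabla^2\hat f(u^0)]+[\nabla^2\hat f(u^0)-A]$ is a sum of two compact operators, so 1) applies. ∎

The rates for controls, gradients and residuals stated in [9, Corollary 1] follow from the same estimates.

**Corollary 1** *Suppose that Assumption 1 is satisfied and that Algorithm 1 produces an infinite sequence $(q^k)$ converging q-linearly (q-superlinearly) to $\bar q$. Then $u^k\to\bar u$ in $U$ and $\nabla\hat f(u^k)\to\nabla\hat f(\bar u)$ in $Q$, both r-linearly (r-superlinearly). Furthermore, $H(q^k)\to0$ in $Q$ r-linearly (q-superlinearly).*

*Proof* By (2) and differentiability of $F$ at $\bar u$, both $\|u^k-\bar u\|_U$ and $\|F(u^k)-F(\bar u)\|_Q$ are $O(\|e^k\|_Q)$. The expansions in the proof of Lemma 2 give $H(q^k)=(AM_k+\gamma I)e^k+o(\|e^k\|_Q)$. By conditions 6) and 7), $\|H(q^k)\|_Q$ therefore lies between two fixed positive multiples of $\|e^k\|_Q$ for large $k$. All claims follow. ∎

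## 4 Conclusions

We have proved the local convergence theorem for the hybrid method of [9] under its original assumptions. Semismoothness and invertibility enter only through Lemma 2. Hölder continuity makes the perturbations in (4) small and summable. Compactness is applied to one operator at a time in Lemma 3, which requires nothing of the Banach space $Q$.

## References

1. Aragón Artacho, F.J., Belyakov, A., Dontchev, A.L., López, M.: Local convergence of quasi-Newton methods under metric regularity. Comput. Optim. Appl. **58**(1), 225–247 (2014)
2. Broyden, C.G., Dennis, J.E., Moré, J.J.: On the local and superlinear convergence of quasi-Newton methods. J. Inst. Math. Appl. **12**, 223–245 (1973)
3. Dennis, J.E., Moré, J.J.: A characterization of superlinear convergence and its application to quasi-Newton methods. Math. Comp. **28**, 549–560 (1974)
4. Griewank, A.: The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces. SIAM J. Numer. Anal. **24**(3), 684–705 (1987)
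5. Han, J., Sun, D.: Newton and quasi-Newton methods for normal maps with polyhedral sets. J. Optim. Theory Appl. **94**(3), 659–676 (1997)
6. Hwang, D.M., Kelley, C.T.: Convergence of Broyden's method in Banach spaces. SIAM J. Optim. **2**(3), 505–532 (1992)
7. Kelley, C.T., Sachs, E.W.: A new proof of superlinear convergence for Broyden's method in Hilbert space. SIAM J. Optim. **1**(1), 146–150 (1991)
8. Kwapień, S., Mycielski, J.: On the Kaczmarz algorithm of approximation in infinite-dimensional spaces. Studia Math. **148**(1), 75–86 (2001)
9. Mannel, F., Rund, A.: A hybrid semismooth quasi-Newton method for nonsmooth optimal control with PDEs. Optim. Eng. **22** (2021). Numbering refers to the manuscript version
10. Mannel, F., Rund, A.: A hybrid semismooth quasi-Newton method for structured nonsmooth operator equations in Banach spaces. J. Convex Anal. **29**(1), 183–204 (2022)
11. Moré, J.J., Trangenstein, J.A.: On the global convergence of Broyden's method. Math. Comp. **30**, 523–540 (1976)
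12. Ouyang, W., Milzarek, A.: A trust region-type normal map-based semismooth Newton method for nonsmooth nonconvex composite optimization. arXiv:2106.09340 (2021)
13. Pieper, K.: Finite element discretization and efficient numerical solution of elliptic and parabolic sparse control problems. PhD thesis, Technische Universität München (2015)
14. Robinson, S.M.: Normal maps induced by linear transformations. Math. Oper. Res. **17**(3), 691–714 (1992)
15. Sachs, E.W.: Broyden's method in Hilbert space. Math. Program. **35**, 71–82 (1986)
16. Szwarc, R.: Kaczmarz algorithm in Hilbert space and tight frames. arXiv:math/0509236 (2005)
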